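\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Structured Sparsity Promoting Functions Count Jumps on Grids\\ Only up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subtracting from the $\ell_1$-norm its Moreau envelope gives a penalty that counts nonzero entries exactly, once they are large enough. Shen, Suter and Tripp extended this construction to general convex functions. We determine how well it can count the jumps of a signal on the grid $\{1,\dots,n\}^d$, where $n$ is a power of two and $d$ is fixed. If a convex function minus its Euclidean Moreau envelope charges at least one unit for each large jump, then it overcharges some signal by a factor of at least a constant times $\log n$. An explicit polyhedral seminorm attains this order, whereas total variation loses a factor of at least $n^2/16$. The same seminorm has the optimal order of worst-case cost on signals with at most $k$ jumps, for all $2d\le k\le n^d$ simultaneously.
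\end{abstract}

\noindent\textbf{\textit{Keywords---}} Moreau envelope, minimax concave penalty, Potts model, total variation, lower bound

\section{Introduction}
Many signals and images are close to piecewise constant. Their complexity is measured by the number $J(x)$ of neighboring pairs of pixels at which the signal $x$ takes different values. This number is known as the Potts penalty \cite{SWD}. Like the $\ell_0$-norm it is discontinuous, and in practice it is often replaced by a more regular function.

For the $\ell_0$-norm a very accurate replacement is the minimax concave penalty (MCP) \cite{Zhang,SBA}, which is the $\ell_1$-norm minus its Moreau envelope. Shen, Suter and Tripp \cite{SST} studied the functions $f_\alpha=f-\env_{\alpha f}$ for general convex sparsity promoting $f$. They proved that these \emph{structured sparsity promoting functions} are semiconvex and that their proximity operators have a thresholding property. Selesnick \cite{Sel} had used the same construction with $f$ equal to total variation, and versions with other metrics and linear operators appear in \cite{LMSS,AYY}. Since $f$ can be chosen freely, one may hope that a suitable choice does for $J$ what the MCP does for the $\ell_0$-norm.

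We show that no choice does, and we find the order of the unavoidable loss. Consider the grid $\{1,\dots,n\}^d$ with $n$ a power of two and $d$ fixed. Suppose that $f_\alpha(x)$ is always at least the number of jumps of $x$ that exceed some fixed size. Then the smallest possible value of $\sup_x f_\alpha(x)/J(x)$ has order $\log n$. The loss is not confined to unusual signals. It occurs for a single axis-parallel step of large height, at all but $\sqrt n$ of its possible positions. We also determine the optimal order of $\sup\{f_\alpha(x):J(x)\le k\}$ for $2d\le k\le n^d$. It is $k\log(2n/k)$ for $d=1$, and $k\log(2\min\{k,n^d/k\})$ for $d\ge2$.

Two lines of earlier work are related. The papers \cite{OB,EBC} ask which combinatorial penalties are preserved by particular convex relaxations. Our question concerns a nonconvex penalty, and it ranges over all convex $f$. The papers \cite{PSV,DD} show that, under suitable hypotheses, the slope $\dist(0,\partial f(\cdot))$ determines a convex function up to a constant and does so stably. Our results bear on the corresponding existence question: they show how closely the squared slope of a convex function can imitate $J$. For $d=1$ the upper bound follows from familiar properties of the Haar basis. To our knowledge, the lower bound in every dimension and the upper bound for $d\ge2$ are new.

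Section~\ref{sec:mot} explains the problem, and Section~\ref{sec:def} fixes the definitions. The lower bounds are proved in Section~\ref{sec:low}. Section~\ref{sec:up} constructs a seminorm that attains them. Section~\ref{sec:ex} compares it with known penalties, and Section~\ref{sec:con} lists open questions.

\section{Motivation}\label{sec:mot}
Fix $\eps>0$, and take $f=\frac2\eps\|\cdot\|_1$ and $\alpha=\eps^2/2$. The resulting MCP is
$$
f_\alpha(x)=\sum_i\Big(1-\max\{0,1-|x_i|/\eps\}^2\Big),
$$
and therefore
\begin{equation}\label{eq:mcp}
\#\{i:|x_i|>\eps\}\le f_\alpha(x)\le\#\{i:x_i\ne0\}.
\end{equation}
The first inequality says that no large entry goes unpaid. The second says that no entry costs more than one unit, however large it is. With the nuclear norm in place of the $\ell_1$-norm, \eqref{eq:mcp} holds for singular values, so the construction also recovers the rank.

We seek the analogue of \eqref{eq:mcp} for jumps, allowing a factor on the right-hand side. Total variation is the natural candidate for $f$, but it charges very little for monotone staircases (see Example 1). This alone does not reveal a limit of the construction, because $f$ could be nonlocal, inhomogeneous, or infinite on part of the space. A lower bound has to cover all such functions.

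\section{Jump Counting Functions: Definition}\label{sec:def}
Throughout, $d\ge1$ and $L\ge1$ are integers, $n=2^L$, $\Omega=\{1,\dots,n\}^d$ and $N=n^d$. Points of $\Omega$ are \emph{pixels}, and an \emph{edge} is an unordered pair of pixels at distance one. Signals are elements of $\R^\Omega$, with the Euclidean norm $\|\cdot\|$. We write $\one_Q$ for the characteristic function of $Q\subseteq\Omega$, and $g(Q)=\sum_{p\in Q}g_p$. For $\eps\ge0$ let
$$
J_\eps(x)=\#\{\text{edges }\{p,p'\}:|x_p-x_{p'}|>\eps\},\qquad J=J_0 .
$$

A \emph{dyadic interval} is a set $\{j\ell+1,\dots,(j+1)\ell\}\subseteq\{1,\dots,n\}$ with $j$ an integer and $\ell\in\{1,2,4,\dots,n\}$. A \emph{dyadic cube} $Q$ is a product of $d$ dyadic intervals of a common length $\ell(Q)$. If $\ell(Q)\ge2$, then $Q$ splits into $2^d$ dyadic cubes of half the side, its \emph{children}.

Let $\Gamma_0$ be the set of proper lower semicontinuous convex functions on $\R^\Omega$. For $f\in\Gamma_0$ and $\alpha>0$, the Moreau envelope is
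$$
\env_{\alpha f}(x)=\min_u\Big\{f(u)+\frac1{2\alpha}\|u-x\|^2\Big\}.
$$
The unique minimizer $\hat x=\prox_{\alpha f}(x)$ satisfies $(x-\hat x)/\alpha\in\partial f(\hat x)$; see \cite{BC}. As in \cite{SST}, we put
\begin{equation}\label{eq:fa}
f_\alpha(x)=f(x)-\env_{\alpha f}(x)=\max_{u\in\dom f}\Big\{f(x)-f(u)-\frac1{2\alpha}\|u-x\|^2\Big\}\ \ge 0 .
\end{equation}
In \cite{SST}, $f$ is called sparsity promoting if $f(0)=0=\min f$ and $\partial f(0)\neq\{0\}$. Our lower bounds do not need this assumption, and our construction satisfies it. For $c>0$ we have
\begin{equation}\label{eq:scale}
c\,f_\alpha=(cf)_{\alpha/c},
\end{equation}
so there is no loss in fixing the price of a large jump at one unit.

\begin{definition}
Let $f\in\Gamma_0$ and $\alpha,\eps>0$. We call $f_\alpha$ a \emph{jump counting function at resolution $\eps$} if $f_\alpha\ge J_\eps$ on $\R^\Omega$. Its \emph{distortion} is the supremum of $f_\alpha(x)/J(x)$ over nonconstant $x$.
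\end{definition}

The distortion is always at least $1$. To describe the dependence on the number of jumps, we define for real $1\le k\le N$
$$
M(k)=\begin{cases} n/k, & d=1;\\ \min\{k^{1/(d-1)},\,N/k\}, & d\ge2,\end{cases}
\qquad\qquad \Phi(k)=k\log_2\big(2M(k)\big).
$$
Thus $M(k)$ is the largest number $m\ge1$ with $m^{d-1}\le k$ and $mk\le N$.

The following standard estimate relates $f_\alpha$ to subgradients of $f$.

\begin{lemma}\label{lem:slope}
Let $f\in\Gamma_0$, $\alpha>0$, $x\in\dom f$, $\hat x=\prox_{\alpha f}(x)$ and $\hat g=(x-\hat x)/\alpha$. Then $f_\alpha(x)\ge\frac\alpha2\|\hat g\|^2$, and $f_\alpha(x)\le\frac\alpha2\|g\|^2$ for every $g\in\partial f(x)$.
\end{lemma}
\begin{proof}
Since $\hat g\in\partial f(\hat x)$, we have $f(x)-f(\hat x)\ge\alpha\|\hat g\|^2$. Taking $u=\hat x$ in \eqref{eq:fa} gives the first inequality. For the second, insert $f(x)-f(u)\le\langle g,x-u\rangle$ in \eqref{eq:fa} and maximize over $u$.
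\end{proof}

\section{Lower Bounds for All Convex Functions}\label{sec:low}
The idea is to choose, among a family of step signals, one on which $f$ is largest. Averaging it with the others cannot increase $f$. A suitable average is a staircase with steps at many scales, and all signals near this staircase have many jumps. Our first lemma shows that the original step must then be expensive too. Its proof is a descent argument in the spirit of Ekeland's principle \cite{Ek}.

\begin{lemma}\label{lem:compare}
Let $f\in\Gamma_0$ and $\alpha,r>0$. If $f(y)\le f(s)<\infty$, then
$$
\inf_{\|z-y\|\le r}f_\alpha(z)\le\Big(1+\frac{\|y-s\|}{r}\Big)^2f_\alpha(s).
$$
\end{lemma}
\begin{proof}
Let $b$ be the infimum and $\kappa=\|y-s\|/r$. We may assume $b>0$. Define $y^0=y$ and $y^{j+1}=\prox_{\alpha f}(y^j)$, so that
\begin{equation}\label{eq:descent}
f(y^j)-f(y^{j+1})=f_\alpha(y^j)+\frac1{2\alpha}\|y^{j+1}-y^j\|^2 .
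\end{equation}
Every step starting in the closed ball of radius $r$ about $y$ lowers $f$ by at least $b$, and $f$ is bounded below on that ball. Hence there is a first index $T\ge1$ with $\rho:=\|y^T-y\|>r$. Summing \eqref{eq:descent} and using the Cauchy--Schwarz inequality, we get
$$
f(s)-f(y^T)\ge f(y)-f(y^T)\ge Tb+\frac{\rho^2}{2\alpha T}.
$$
Also $\|y^T-s\|\le\rho+\kappa r\le(1+\kappa)\rho$. Let $\theta=T^{-1}(1+\kappa)^{-2}\in(0,1]$, and take $x=s$ and $u=s+\theta(y^T-s)$ in \eqref{eq:fa}. By convexity,
\[
f_\alpha(s)\ge\theta\Big(Tb+\frac{\rho^2}{2\alpha T}\Big)-\frac{\theta^2(1+\kappa)^2\rho^2}{2\alpha}=\frac{b}{(1+\kappa)^2}. \qedhere
\]
\end{proof}

Next we construct the staircase. Its heights are chosen so that all scales contribute comparably to its norm. For the rest of this section, $\eps>0$ and
\begin{equation}\label{eq:A}
A\ge4n^{3/2}\eps .
\end{equation}

\begin{lemma}\label{lem:stair}
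Let $t\ge1$, and let $\delta_1,\dots,\delta_{t+1}\le n$ be positive integers with $\delta_{a+1}\ge4\delta_a$. Put $c_a=\frac12\delta_a^{-1/2}$ and
$$
v=A\sum_{a=1}^tc_a\one_{\{1,\dots,\delta_a\}}\in\R^{\delta_{t+1}} .
$$
\begin{itemize}
\item[\normalfont(i)] We have $\sum_{a=1}^t c_a\le1$ and $\|v\|^2\le\frac34A^2t$.
\item[\normalfont(ii)] Every $z\in\R^{\delta_{t+1}}$ satisfies $\#\{j:|z_{j+1}-z_j|>\eps\}\ge t-64A^{-2}\|z-v\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i): We have $c_a\le2^{-a}$, and
$$
\|v\|^2=A^2\sum_{a,b\le t}c_ac_b\min\{\delta_a,\delta_b\}\le\frac{A^2}4\sum_{a,b\le t}2^{-|a-b|}\le\frac34A^2t .
$$

(ii): Let $w_a=\lceil\delta_a/2\rceil$ and $U_a=\{\delta_a-w_a+1,\dots,\delta_a+w_a\}$. Since $\delta_a+w_a\le2\delta_a\le\delta_{a+1}-w_{a+1}$, the windows $U_1,\dots,U_t$ are disjoint subsets of $\{1,\dots,\delta_{t+1}\}$. For $j$ in the left half of $U_a$ we have $v_j-v_{j+w_a}=Ac_a$.

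Suppose that $z$ has no jump larger than $\eps$ inside $U_a$. For these $j$, \eqref{eq:A} gives $|z_j-z_{j+w_a}|\le\delta_a\eps\le Ac_a/2$. Consequently
$$
(z_j-v_j)^2+(z_{j+w_a}-v_{j+w_a})^2\ge\frac12\Big(\frac{Ac_a}2\Big)^2=\frac{A^2}{32\delta_a}.
$$
There are $w_a\ge\delta_a/2$ such pairs, so $U_a$ contributes at least $A^2/64$ to $\|z-v\|^2$. At most $64A^{-2}\|z-v\|^2$ windows can do so.
\end{proof}

To place this staircase beside a step, we need other step positions at many scales. For an integer $t\ge1$, call a nonempty set $G$ of integers \emph{$t$-rich} if for each $i\in G$ there are a sign $\sigma\in\{-1,1\}$ and positive integers $\delta_1,\dots,\delta_{t+1}$ such that
\begin{equation}\label{eq:rich}
\delta_{a+1}\ge4\delta_a\quad(a\le t),\qquad i+\sigma\delta_a\in G\quad(a\le t+1).
\end{equation}
The induction in the next proof is the one used for the rank of binary trees in \cite{EH}.

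\begin{lemma}\label{lem:rich}
The following statements hold.
\begin{itemize}
\item[\normalfont(i)] For $m=2^l$ with $l\ge4$, the set $\{1,\dots,m-1\}$ is $t$-rich with $t=\lfloor l/2\rfloor-1\ge(l-3)/2$.
\item[\normalfont(ii)] Every subset of $\{1,\dots,n\}$ with more than $\sum_{j=0}^{8t}\binom Lj$ elements has a $t$-rich subset.
\end{itemize}
\end{lemma}
\begin{proof}
(i): Take $\delta_a=4^{a-1}\le m/4$, with $\sigma=1$ if $i\le m/2$ and $\sigma=-1$ otherwise.

(ii): Say that a dyadic interval \emph{splits} a set if both of its halves meet the set. Put $B(l,h)=\sum_{0\le j<h}\binom lj$. Let $I$ be a dyadic interval of length $2^l$, and let $H\subseteq I$ have more than $B(l,h)$ elements. We claim that $H$ has a nonempty subset $G$ each of whose points lies in at least $h$ dyadic subintervals of $I$ that split $G$.

The claim is trivial for $h=0$ and vacuous for $l=0<h$. For $l,h\ge1$ we use induction on $l$ and the identity $B(l,h)=B(l-1,h)+B(l-1,h-1)$. If one half of $I$ contains more than $B(l-1,h)$ points of $H$, apply the claim to that half. Otherwise each half contains more than $B(l-1,h-1)$ points. Apply the claim to both halves and take the union of the two subsets, which is also split by $I$.

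Now take $l=L$ and $h=8t+1$, and let $i\in G$. By symmetry we may assume that $i$ lies in the left half of $4t+1$ intervals that split $G$. These intervals are nested. Let their lengths be $2\ell_1<\dots<2\ell_{4t+1}$, and choose $j_a\in G$ in the right half of the $a$-th one. Then $0<j_a-i<2\ell_a$. For $a\ge2$, the right half of the preceding interval lies strictly between $i$ and $j_a$, so $j_a-i>\ell_{a-1}$. Hence
$$
j_{a+4}-i>\ell_{a+3}\ge8\ell_a>4(j_a-i),
$$
and the points $j_1,j_5,\dots,j_{4t+1}$ give \eqref{eq:rich}.
\end{proof}

For a dyadic cube $Q$ and $1\le i<\ell(Q)$, let $Q[i]$ consist of the first $i$ layers of $Q$ along the first coordinate.

\begin{proposition}\label{prop:main}
Let $f_\alpha$ be a jump counting function at resolution $\eps$. Let $Q_1,\dots,Q_q$ be distinct dyadic cubes of side $m$, and let $G\subseteq\{1,\dots,m-1\}$ be $t$-rich. Then there are $i_1,\dots,i_q\in G$ such that
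$$
s=A\sum_{\nu=1}^q\one_{Q_\nu[i_\nu]}\qquad\text{satisfies}\qquad f_\alpha(s)\ge\frac{t\,q\,m^{d-1}}{242}.
$$
\end{proposition}
\begin{proof}
Let $\mathcal X$ be the finite set of signals of this form, and choose $s\in\mathcal X$ maximizing $f$. If $f(s)=\infty$, then $f_\alpha(s)=\infty$ and we are done.

Otherwise we modify $s$ in each cube $Q=Q_\nu$. With $i=i_\nu$, take $\sigma$ and $\delta_a$ from \eqref{eq:rich} and $c_a$ from Lemma~\ref{lem:stair}. Replace $\one_{Q[i]}$ by the convex combination
$$
\Big(1-\sum_{a=1}^tc_a\Big)\one_{Q[i]}+\sum_{a=1}^tc_a\one_{Q[i+\sigma\delta_a]} .
$$
Call the resulting signal $y$. A product of convex hulls is the convex hull of the product, so $y$ lies in the convex hull of $\mathcal X$. Therefore $f(y)\le f(s)$.

The cubes consist of $qm^{d-1}$ disjoint rows parallel to the first axis. In each row, consider the $\delta_{t+1}$ pixels next to the step on the side $\sigma$, numbered away from the step. On these pixels, $s=0$ and $y=v$ if $\sigma=1$, while $s=A$ and $y=A-v$ if $\sigma=-1$. Here $v$ is the staircase of Lemma~\ref{lem:stair} for that cube. Elsewhere $y=s$. Put $P=tqm^{d-1}$. Summing Lemma~\ref{lem:stair} over the rows gives
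$$
\|y-s\|^2\le\tfrac34A^2P,\qquad J_\eps(z)\ge P-64A^{-2}\|z-y\|^2\quad\text{for all }z\in\R^\Omega .
$$
Let $r=A\sqrt{P/128}$. Then $f_\alpha(z)\ge P/2$ whenever $\|z-y\|\le r$, and $\|y-s\|/r\le\sqrt{96}<10$. Lemma~\ref{lem:compare} yields $P/2\le121f_\alpha(s)$.
\end{proof}

We can now prove the lower bounds. For $1\le i\le n-1$, let $s_i=A\one_{\Omega[i]}$ be the step at position $i$. It has $J(s_i)=n^{d-1}$ jumps.

\begin{theorem}\label{thm:low}
Let $f\in\Gamma_0$ and $\alpha,\eps>0$ satisfy $f_\alpha\ge J_\eps$, and let $A\ge4n^{3/2}\eps$.
\begin{itemize}
\item[\normalfont(i)] The distortion of $f_\alpha$ is at least $(\log_2n)/487$.
\item[\normalfont(ii)] For every $2d\le k\le N$, some $x\in\{0,A\}^\Omega$ has $J(x)\le k$ and $f_\alpha(x)\ge\Phi(k)/(2000d)$.
\item[\normalfont(iii)] For every integer $t\ge1$, at most $\sum_{j=0}^{8t}\binom Lj$ positions $i$ satisfy $f_\alpha(s_i)<\frac t{242}J(s_i)$.
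\end{itemize}
\end{theorem}
\begin{proof}
(i): Let $\Lambda\ge1$ be the distortion. If $L\ge4$, apply Proposition~\ref{prop:main} to the single cube $\Omega$ and the set in Lemma~\ref{lem:rich}(i). This gives $\Lambda\ge(L-3)/484$, which is also true for $L\le3$. Hence $L\le484\Lambda+3\le487\Lambda$.

(ii): Let $\Sigma$ be the maximum of $f_\alpha(x)$ over $x\in\{0,A\}^\Omega$ with $J(x)\le k$. Put $k'=k/(2d)\ge1$. Let $m=2^l$ be the largest power of two not exceeding $M(k')$, and let $q=\lfloor k'/m^{d-1}\rfloor\ge1$. Then
$$
k'/2\le qm^{d-1}\le k'\qquad\text{and}\qquad qm^d\le k'm\le N,
$$
so $\Omega$ contains $q$ distinct dyadic cubes of side $m$. The signals in Proposition~\ref{prop:main} have at most $2dqm^{d-1}\le k$ jumps. With Lemma~\ref{lem:rich}(i) we obtain
$$
\Sigma\ge\frac{l-3}{484}\cdot\frac k{4d},
$$
which again is trivial for $l\le3$. Since $M(k')\ge M(k)/(2d)$, we have $l-3\ge\log_2(2M(k))-\log_2(64d)$. Thus
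$$
\Phi(k)\le1936d\,\Sigma+k\log_2(64d).
$$
Next choose $\lfloor k'\rfloor\le N/2$ pixels with even coordinate sum. No two are adjacent, and each has between $d$ and $2d$ neighbors. The signal equal to $A$ on these pixels and $0$ elsewhere has between $k/4$ and $k$ jumps, all larger than $\eps$. So $\Sigma\ge k/4$, and $\Phi(k)\le(1936d+4\log_2(64d))\Sigma\le2000d\,\Sigma$.

(iii): If there were more such positions, Lemma~\ref{lem:rich}(ii) would give a $t$-rich set of them. This contradicts Proposition~\ref{prop:main} for the single cube $\Omega$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:low}, we have $f_\alpha(s_i)\ge c\,(\log_2n)\,J(s_i)$ for all but at most $\sqrt n$ positions $i$, where $c>0$ is an absolute constant.
\end{corollary}
\begin{proof}
For $L<80$, use $f_\alpha(s_i)\ge J(s_i)$. Otherwise take $t=\lfloor L/80\rfloor\ge L/160$ in Item (iii). The binary entropy of $1/10$ is less than $1/2$, so $\sum_{j\le L/10}\binom Lj\le2^{L/2}$.
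\end{proof}

\begin{remark}
One may replace $\|u-x\|$ in the envelope by $\|B(u-x)\|$, as in \cite{LMSS}. If $B$ is invertible with condition number $\chi$, then Lemma~\ref{lem:compare} holds in the norm $\|B\cdot\|$, and the ratio $10$ in the proof of Proposition~\ref{prop:main} becomes $10\chi$. So Theorem~\ref{thm:low} remains true with $487$, $2000$ and $242$ multiplied by $\chi^2$.
\end{remark}

\section{An Optimal Function}\label{sec:up}
Let $\mathcal D$ be the set of dyadic cubes other than $\Omega$, and put $\lambda_Q=\ell(Q)^{d-1/2}$. Define
$$
K=\{g\in\R^\Omega: g(\Omega)=0,\ |g(Q)|\le\lambda_Q\text{ for all }Q\in\mathcal D\},\qquad \varphi(x)=\max_{g\in K}\langle g,x\rangle .
$$
For $d=1$, the constraints are multiresolution conditions of the kind used for residuals in \cite{DK}. The single pixels give $K\subseteq[-1,1]^\Omega$, so $\varphi$ is a polyhedral seminorm. It is sparsity promoting because $\partial\varphi(0)=K\ne\{0\}$. In general, $\partial\varphi(x)$ is the set of maximizers in the definition of $\varphi(x)$.

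By linear programming duality, $\varphi(x)$ is the least value of $\sum_Q\lambda_Q|c_Q|$ over all expansions
\begin{equation}\label{eq:exp}
x=c\one_\Omega+\sum_{Q\in\mathcal D}c_Q\one_Q .
\end{equation}
We also use a counting version of this quantity. Let $W(x)$ be the least value of $\sum_{Q:\,c_Q\ne0}\ell(Q)^{d-1}$ over the expansions \eqref{eq:exp}. The two minima need not be attained by the same expansion.

\subsection{Subgradients}
We first show that a signal with many jumps has only large subgradients.

\begin{lemma}\label{lem:large}
If $g\in\partial\varphi(x)$, then $J(x)\le16d\,\|g\|^2$.
\end{lemma}
\begin{proof}
Let $\mathcal A=\{Q\in\mathcal D:|g(Q)|=\lambda_Q\}$. The vector $x$ is normal to the polytope $K$ at $g$, so it is a linear combination of $\one_\Omega$ and the $\one_Q$ with $Q\in\mathcal A$. At most $2d\,\ell(Q)^{d-1}$ edges leave a cube $Q$. Hence $J(x)\le2d\sum_{Q\in\mathcal A}\ell(Q)^{d-1}$.

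Let $g^*_p$ be the maximum of $|g(Q)|/|Q|$ over dyadic cubes containing $p$. Doob's maximal inequality \cite[Section 14.11]{Wil}, applied to dyadic averages, states that $\|g^*\|\le2\|g\|$. If $p\in Q\in\mathcal A$, then $g_p^*\ge\ell(Q)^{-1/2}$. The cubes containing $p$ have distinct sides, all powers of two. Therefore
\[
\sum_{Q\in\mathcal A}\ell(Q)^{d-1}=\sum_{p\in\Omega}\ \sum_{Q\in\mathcal A,\ Q\ni p}\frac1{\ell(Q)}\le2\|g^*\|^2\le8\|g\|^2 . \qedhere
\]
\end{proof}

Conversely, any expansion with few terms produces a small subgradient.

\begin{lemma}\label{lem:small}
For every $x$ there is $g\in\partial\varphi(x)$ with $\|g\|^2\le2^{d+5}W(x)$.
\end{lemma}
\begin{proof}
Take an expansion attaining $W(x)$, and let $\mathcal S=\{Q\in\mathcal D:c_Q\ne0\}$. Fix $g^0\in\partial\varphi(x)$. If $g\in K$ and $g(S)=g^0(S)$ for all $S\in\mathcal S$, then $\langle g,x\rangle=\langle g^0,x\rangle$, and so $g\in\partial\varphi(x)$. We construct such a $g$ with small norm.

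First we determine which sums are admissible on each cube. For $R\in\mathcal D$, define a compact interval $I_R$ recursively by
$$
I_R=\begin{cases}\{g^0(R)\}, & R\in\mathcal S;\\ [-1,1], & R\notin\mathcal S,\ \ell(R)=1;\\ [-\lambda_R,\lambda_R]\cap\sum_{R'}I_{R'}, & \text{otherwise},\end{cases}
$$
where $R'$ runs over the children of $R$. By induction, $g^0(R)\in I_R$. It follows that $I_R\subseteq[-\lambda_R,\lambda_R]$ in all cases, and that $I_R\subseteq\sum_{R'}I_{R'}$ whenever $R$ has children.

Let $\mu_R=\sum_{S\in\mathcal S,\,S\subseteq R}\lambda_S$. We claim that
$$
\max I_R\ge\lambda_R-2\mu_R\qquad\text{and}\qquad\min I_R\le-\lambda_R+2\mu_R .
$$
In the first case of the definition this follows from $\mu_R\ge\lambda_R$, and in the second it is clear. In the third it follows by induction, because $\sum_{R'}\lambda_{R'}=\sqrt2\,\lambda_R$ and $\sum_{R'}\mu_{R'}=\mu_R$. Call $R$ \emph{heavy} if $\mu_R>\lambda_R/8$. The claim shows that
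\begin{equation}\label{eq:light}
[-\tfrac34\lambda_R,\tfrac34\lambda_R]\subseteq I_R\qquad\text{if $R$ is not heavy.}
\end{equation}

Second, we choose numbers $\tau_R\in I_R$ from the top down, starting with $\tau_\Omega=0=g^0(\Omega)$. Suppose that $\tau_Q$ has been chosen and $\ell(Q)\ge2$. Then $|\tau_Q|\le\lambda_Q$ and $\tau_Q\in\sum_RI_R$, where $R$ runs over the children of $Q$. If some child is heavy, choose any $\tau_R\in I_R$ with sum $\tau_Q$. If no child is heavy, set $\tau_R=2^{-d}\tau_Q$ for every child. This is allowed by \eqref{eq:light}, since $|\tau_R|\le2^{-1/2}\lambda_R<\frac34\lambda_R$. The values on single pixels define a signal $g$ with $g(Q)=\tau_Q$ for every dyadic cube. Thus $g\in K$, and $g(S)=g^0(S)$ for $S\in\mathcal S$.

Finally, we estimate the norm. By telescoping,
$$
\|g\|^2=\sum_{Q:\,\ell(Q)\ge2}\Big(\sum_{R\text{ child of }Q}\frac{\tau_R^2}{|R|}-\frac{\tau_Q^2}{|Q|}\Big).
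$$
The term of $Q$ vanishes if no child is heavy. If $Q$ has a heavy child $R$, the term is at most $2^d\lambda_R^2/|R|=2^d\lambda_R\,\ell(R)^{-1/2}\le2^{d+3}\mu_R\,\ell(R)^{-1/2}$. Hence
\[
\|g\|^2\le2^{d+3}\sum_{S\in\mathcal S}\lambda_S\sum_{R\in\mathcal D,\ R\supseteq S}\ell(R)^{-1/2}
\le\frac{2^{d+3}}{1-2^{-1/2}}\sum_{S\in\mathcal S}\ell(S)^{d-1}\le2^{d+5}W(x). \qedhere
\]
\end{proof}

\subsection{Dyadic Expansions}
It remains to compare $W$ with $J$. The isoperimetric step below is the usual canonical path argument (see, e.g., \cite{DS}).

\begin{lemma}\label{lem:W}
Let $x\in\R^\Omega$.
\begin{itemize}
\item[\normalfont(i)] We have $W(x)\le2^{d+1}L\,J(x)$.
\item[\normalfont(ii)] If $J(x)\le k$ and $1\le k\le N$, then $W(x)\le2^{d+2}\Phi(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
For each dyadic cube $Q$, let $\omega_Q$ be a most frequent value of $x$ on $Q$. Writing $R^+$ for the parent of $R$, we have
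\begin{equation}\label{eq:mode}
x=\omega_\Omega\one_\Omega+\sum_{R\in\mathcal D}(\omega_R-\omega_{R^+})\one_R .
\end{equation}
Suppose that a cube $Q$ of side $\ell$ has a child $R$ with $\omega_R\ne\omega_Q$. Then $\omega_Q$ is taken on at most half of $R$. So no value is taken on more than a fraction $1-2^{-d-1}$ of $Q$. For independent uniform pixels $p,p'\in Q$, the probability that $x_p\ne x_{p'}$ is therefore at least $2^{-d-1}$.

Join $p$ to $p'$ by correcting the coordinates one at a time, in order. A given edge of $Q$ lies on this path with probability at most $\frac12\ell^{1-d}$. Indeed, $d-1$ of the coordinates of $p$ and $p'$ are prescribed, and in the direction of the edge the two pixels must lie on opposite sides of it. If $x_p\ne x_{p'}$, the path contains a jump. Hence the number $J_Q$ of jumps inside $Q$ satisfies $J_Q\ge2^{-d}\ell^{d-1}$.

The children of such a cube contribute at most $2^d(\ell/2)^{d-1}=2\ell^{d-1}\le2^{d+1}J_Q$ to the cost of \eqref{eq:mode}. There are $N/\ell^d$ cubes of side $\ell$, and they are disjoint. Thus, if $J(x)\le k$,
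$$
W(x)\le\sum_{\substack{\ell\in\{2,4,\dots,n\}\\ \ell^{d-1}\le2^dk}}\min\{2^{d+1}k,\ 2N/\ell\}.
$$
Taking $k=J(x)$ proves Item (i).

For Item (ii), write $M=M(k)$. If $M=N/k$, at most $\log_2M$ terms have $\ell\le M$, and the others sum to at most $4N/M=4k$. Otherwise $d\ge2$ and $M=k^{1/(d-1)}$, so all terms have $\ell\le4M$. In both cases $W(x)\le2^{d+1}k(\log_2M+2)\le2^{d+2}\Phi(k)$.
\end{proof}

Together these lemmas match each item of Theorem~\ref{thm:low}.

\begin{theorem}\label{thm:up}
Let $\eps>0$, $f=\frac{64d}\eps\varphi$, $\alpha=\frac{\eps^2}{128d}$ and $C_d=d\,2^{2d+11}$. Then $f_\alpha\ge J_\eps$, and the following statements hold.
\begin{itemize}
\item[\normalfont(i)] For every $x$, $f_\alpha(x)\le C_d(\log_2n)J(x)$.
\item[\normalfont(ii)] If $J(x)\le k$ and $1\le k\le N$, then $f_\alpha(x)\le C_d\Phi(k)$.
\item[\normalfont(iii)] For every integer $t\ge1$, at least $\sum_{j=1}^t\binom Lj$ positions $i$ satisfy $f_\alpha(s_i)\le C_d\,t\,J(s_i)$, for every height $A>0$.
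\end{itemize}
\end{theorem}
\begin{proof}
Let $\eta=\eps/2$. By \eqref{eq:scale}, $f_\alpha=\frac{32d}\eta\varphi_\eta$. Given $x$, put $\hat x=\prox_{\eta\varphi}(x)$ and $\hat g=(x-\hat x)/\eta\in\partial\varphi(\hat x)$. Since $\hat g\in K$, we have $\|x-\hat x\|_\infty\le\eta$. So each jump of $x$ larger than $\eps$ is a jump of $\hat x$. Lemmas~\ref{lem:large} and~\ref{lem:slope} give
$$
J_\eps(x)\le J(\hat x)\le16d\|\hat g\|^2\le\frac{32d}\eta\varphi_\eta(x)=f_\alpha(x).
$$
In the other direction, Lemmas~\ref{lem:slope} and~\ref{lem:small} give $f_\alpha(x)\le d\,2^{d+9}W(x)$. Items (i) and (ii) now follow from Lemma~\ref{lem:W}.

For Item (iii), let $i\in\{1,\dots,n-1\}$ have at most $t$ ones in binary. Then $\{1,\dots,i\}$ is a disjoint union of at most $t$ dyadic intervals. The slab over an interval of length $\ell$ consists of $(n/\ell)^{d-1}$ cubes of side $\ell$. Hence $W(s_i)\le tn^{d-1}=tJ(s_i)$.
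\end{proof}

\begin{remark}
By \cite[Proposition 2]{SST}, $f_\alpha+\frac1{2\alpha}\|\cdot\|^2$ is convex. In Theorem~\ref{thm:up} the constant $1/\alpha=128d/\eps^2$ does not depend on $n$. It has the same order in $\eps$ as that of the MCP in \eqref{eq:mcp}.
\end{remark}

The two theorems have a counterpart in which no envelope appears.

\begin{corollary}
Let $\Lambda^*$ be the infimum of the numbers $\Lambda$ for which some $f\in\Gamma_0$ satisfies
$$
J(x)\le\dist(0,\partial f(x))^2\le\Lambda J(x)\qquad\text{for all }x\in\R^\Omega .
$$
Then $(\log_2n)/487\le\Lambda^*\le C_d\log_2n$.
\end{corollary}
\begin{proof}
For the upper bound take $f=4\sqrt d\,\varphi$ and use Lemmas~\ref{lem:large}--\ref{lem:W}. Conversely, any admissible $f$ has a subgradient of norm at most $\sqrt{\Lambda dN}$ at every point, so it is Lipschitz with that constant. Thus $\hat x=\prox_{2f}(x)$ satisfies $\|x-\hat x\|\le2\sqrt{\Lambda dN}$. For $\eps=4\sqrt{\Lambda dN}$, Lemma~\ref{lem:slope} gives $J_\eps(x)\le J(\hat x)\le f_2(x)\le\Lambda J(x)$. Now apply Theorem~\ref{thm:low}(i).
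\end{proof}

\section{Examples}\label{sec:ex}
We compare the optimal order with three familiar constructions. In this section $n\ge4$.

\subsection{Example 1: Total variation}
Let $f(x)=\lambda\sum|x_p-x_{p'}|$, where $\lambda>0$ and the sum runs over all edges. For $d=1$, $f_\alpha$ is the penalty of \cite{Sel} up to scaling. Suppose that $f_\alpha\ge J_\eps$, with distortion $\Lambda$.

Taking $x=\alpha\lambda\one_{\Omega[1]}$ and $u=0$ in \eqref{eq:fa} shows that $\alpha\lambda^2\le2\Lambda$. Next let $x$ depend only on $p_1$, be constant for $p_1\le n/4$ and for $p_1>3n/4$, and rise by $2\eps$ at each step in between. Put
$$
g=\frac{4\lambda}n\big(\one_{\{p_1>3n/4\}}-\one_{\{p_1\le n/4\}}\big).
$$
On each row, $\langle g,z\rangle$ is $\lambda$ times a difference of two averages of $z$. Hence $\langle g,z\rangle\le f(z)$ for all $z$, with equality at $x$, and so $g\in\partial f(x)$. By Lemma~\ref{lem:slope},
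$$
n^d/2\le J_\eps(x)\le\tfrac\alpha2\|g\|^2=4\alpha\lambda^2n^{d-2}\le8\Lambda n^{d-2}.
$$
Thus $\Lambda\ge n^2/16$, whatever the parameters.

\subsection{Example 2: Haar wavelets}
Let $f(x)=\sum_\psi w_\psi|\langle x,\psi\rangle|$, where $w_\psi\ge0$ and $\psi$ runs over the nonconstant orthonormal Haar vectors associated with dyadic cubes. Then $f_\alpha$ is a sum of scalar MCPs. The term of $\psi$ is at most $\alpha w_\psi^2/2$, with equality when $|\langle x,\psi\rangle|\ge\alpha w_\psi$.

For $d=1$, take all weights equal to $w$, with $\alpha w^2=6$. A signal has at most $LJ(x)$ nonzero coefficients, so $f_\alpha\le3LJ$. The proximity operator of $f$ soft thresholds the coefficients and moves each entry of $x$ by less than $3\alpha w$. Each surviving coefficient creates at most three jumps and contributes $3$ to $f_\alpha(x)$. So $f_\alpha\ge J_{6\alpha w}$. By Theorem~\ref{thm:low}, this classical choice has the optimal order of distortion.

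For $d\ge2$ it does not. Let $\psi$ be the coarsest Haar vector whose sign depends only on $p_1$. If $f_\alpha\ge J_\eps$, then testing a large multiple of $\psi$ gives $\alpha w_\psi^2/2\ge n^{d-1}$. A large multiple of a corner pixel pays this amount too, but has only $d$ jumps. The distortion is therefore at least $n^{d-1}/d$ for all weights. The redundant expansions \eqref{eq:exp} avoid this, since they represent a pixel without using coarse cubes.

\subsection{Example 3: The MCP of differences}
Let $d=1$, and let $f^{\mathrm o}$ and $f^{\mathrm e}$ be the sums of $|x_{i+1}-x_i|$ over odd and over even $i$. Each separates over disjoint pairs of pixels, and a scalar computation gives
$$
F(x):=(f^{\mathrm o})_1(x)+(f^{\mathrm e})_1(x)=\sum_i\Big(1-\max\{0,1-|x_{i+1}-x_i|/2\}^2\Big).
$$
This is the MCP composed with the difference operator, a penalty of the type treated in \cite{AYY}. It satisfies $J_2\le F\le J$. By Theorem~\ref{thm:low}, the inequalities $F\le f_\alpha\le\Lambda F$ force $\Lambda\ge(\log_2n)/487$. So a sum of two structured sparsity promoting functions need not be within any dimension-free factor of a single one.

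\begin{table}[h]
\centering
\caption{Distortion of jump counting functions $f_\alpha$, for fixed $d$.}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Convex function $f$ & $d=1$ & $d\ge2$\\ \hline
Total variation & $\ge n^2/16$ & $\ge n^2/16$\\
Haar $\ell_1$-seminorm, best weights & $\Theta(\log n)$ & $\ge n^{d-1}/d$\\
Dyadic seminorm of Theorem~\ref{thm:up} & $\Theta(\log n)$ & $\Theta(\log n)$\\
Any $f\in\Gamma_0$ & $\ge(\log_2n)/487$ & $\ge(\log_2n)/487$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
Subtracting a Euclidean Moreau envelope can count large entries and large singular values without loss. On a dyadic grid of side $n$ and fixed dimension, it can count large jumps only within a factor of order $\log n$, and a dyadic seminorm attains this order. Removing the loss requires changing the construction, for example by adding two such penalties when $d=1$.

We have not optimized the constants, and the correct dependence on $d$ is open. We also do not know whether logarithmic distortion can be attained on every graph, or for $\|Dx\|_0$ with an arbitrary invertible matrix $D$.

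\end{document}
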